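# Alphabet-Free Converse Bounds for Memoryless Channels in the Finite Blocklength Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Shannon's bound for i.i.d. random codes is nearly tight on every unconstrained stationary memoryless channel of finite capacity $C$, whatever its alphabets. At every blocklength $n$ it becomes a converse bound after a change of $\delta$ in error probability and of $A(1+C)(\log(n+2)/\delta)^{10}$ in log code size, where $A$ is an absolute constant. Under a cost constraint the same holds for conditioned i.i.d. inputs, with $C$ replaced by the capacity of the usable input letters. If the information density has an exponential moment that is bounded over the admissible inputs, we also obtain a single-letter normal approximation with remainder $O(\log n)$, and hence a formula for the dispersion.

## I. Introduction

We study the largest code size at a given blocklength and error probability on a stationary memoryless channel. For finite alphabets its asymptotic expansion is due to Strassen [1] and was developed in [2]–[6]. Oohama [7] joined the information spectrum method to the method of types. He bounded the optimal error probability on both sides by one tail probability, optimized over a single input type. His two bounds differ by a shift of order $(|\mathcal X|+|\mathcal Y|)\log n$ in log code size.

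Such arguments count types or cover the output simplex, so they deteriorate as the alphabets grow. The second-order results that we know for infinite alphabets use special structure, such as a finite-dimensional output [8], a symmetry of the information density [6, Remark 3], or an explicit Gaussian form [3], [9]. For noncoherent fading there are high-SNR approximations [10]. The bounds of [3] and [11] need no structure, but they optimize over all distributions on $\mathcal X^n$. On a general memoryless channel even the strong converse can fail [12]–[14], so no Gaussian formula can cover all channels.

We prove that a two-sided bound of Oohama's form holds with no dependence on the alphabets. Without a cost constraint, only finite capacity is needed, and the shift is $1+C$ times a power of $\log(n+2)/\delta$, where $\delta$ is the slack in error probability. Thus i.i.d. random codes, with a letter distribution depending on $n$, attain the $\varepsilon$-capacity of every unconstrained memoryless channel. We give a version with a cost constraint as well. Under a uniform exponential moment condition we then determine the optimal log code size within $O(\log n)$. No optimal input is required to exist or to be unique.

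We classify codewords by a few statistics of their information spectrum. These statistics depend on an auxiliary output measure, and the right measure depends in turn on the class. The main new step resolves this circle by an iteration that contracts the gap between the converse and achievability bounds.

## II. The Capacity of Memoryless Channels

Let $\mathcal X$ be any set, $\mathcal Y$ any measurable space, and $W=\{W_x\}_{x\in\mathcal X}$ a family of probability measures on $\mathcal Y$, used without memory or feedback. Logarithms are natural. Fix a cost $c:\mathcal X\to[0,\infty)$ and a level $\Gamma>\inf c$, and set
$$\mathcal S_n=\Big\{\mathbf x\in\mathcal X^n:\sum_{t=1}^n c(x_t)\le n\Gamma\Big\}.$$
The unconstrained case is $c\equiv0$.

An $(n,M)$ code is a list of $M$ codewords in $\mathcal S_n$ with disjoint decoding regions. Let $\varepsilon(n,M)$ be the infimum of the average error probability of such codes. Let $M^*(n,\varepsilon)$ be the supremum of the sizes of codes with average error probability at most $\varepsilon$.

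All input distributions have finite support. Let $\mathcal P_\Gamma$ be the set of those on $\mathcal X$ with mean cost at most $\Gamma$. For $(X,Y)\sim P\times W$ put
$$\imath_P=\log\frac{dW_X}{d(PW)}(Y),\qquad I(P)=\mathrm E\,\imath_P,\qquad V(P)=\mathrm E\,\mathrm{Var}(\imath_P\mid X).$$
Define
$$C=\sup_{P\in\mathcal P_\Gamma}I(P),\qquad \bar C_n=\sup\{I(P): c\le n\Gamma\text{ on the support of }P\}.$$
Thus $\bar C_n$ is the capacity of the letters that cost no more than a whole codeword may. It equals $C$ when $c\equiv0$, and it never exceeds $\log\min\{|\mathcal X|,|\mathcal Y|\}$.

We write $\Pr_\pi$ when the input $X^n$ has distribution $\pi$, and $\Pr_{\mathbf x}$ when $X^n=\mathbf x$. For a finite measure $Q$ that dominates the relevant $W_x$, set
$$S_Q=\sum_{t=1}^n\log\frac{dW_{X_t}}{dQ}(Y_t).$$
We use three classical facts.

**Property 1.**

a) (Feinstein [15], Shannon [16].) Let $\pi$ be a distribution on $\mathcal S_n$ with $\pi\le e^aP^n$. For every $M$ and $b>0$, some $(n,M)$ code has maximal error probability at most
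$$\Pr\nolimits_\pi\{S_{PW}\le\log M+a+b\}+e^{-b}.$$

b) (Change of measure; see [3], [11].) If a codeword $\mathbf x$ has decoding region $\mathcal D$ and error probability $\lambda$, then for every $r$,
$$Q^n(\mathcal D)\ge e^{-r}\big(\Pr\nolimits_{\mathbf x}\{S_Q\le r\}-\lambda\big).$$

c) (See [17].) For every finite set $\mathcal X_0$ of letters of cost at most $n\Gamma$, there is a probability measure $Q^*$ with $D(W_x\|Q^*)\le\bar C_n$ for all $x\in\mathcal X_0$.

Part a) is the usual lemma combined with $\pi W^n\le e^a(PW)^n$. Since it bounds the maximal error, all results below also hold under the maximal error criterion.

## III. Main Results

**Definition 1.** The *average type* of a finite nonempty list $\mathcal C$ of sequences is
$$P_{\mathcal C}(x)=\frac1{n|\mathcal C|}\sum_{\mathbf x\in\mathcal C}\sum_{t=1}^n1\{x_t=x\}.$$

**Definition 2.** Set
$$F_n(r)=\inf_P\Pr\nolimits_{P^n}\{S_{PW}\le r\},\qquad G_n(r;\gamma)=\inf_{P,\mathcal A}\Pr\nolimits_{P^n}\{S_{PW}\le r\mid X^n\in\mathcal A\}.$$
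The second infimum is over $P\in\mathcal P_\Gamma$ and $\mathcal A\subseteq\mathcal S_n$ with $P^n(\mathcal A)\ge e^{-\gamma}$.

The method of types rests on two facts: a type class is not too improbable, and there are few classes. The next two propositions replace these facts. Implied constants are absolute, except in Theorem 3, Corollary 2 and their proofs.

**Proposition 1.** Suppose that either

- $P$ is the average type of a list in $\mathcal S_n$, and $\Gamma'=\Gamma$; or
- $P\in\mathcal P_\Gamma$, and $\Gamma'=(1+1/n)\Gamma$.

Let $g_1,\dots,g_k$ map the support of $P$ into $[0,1]$. Let $\mathcal A$ be the set of sequences over this support with
$$\sum_tc(x_t)\le n\Gamma',\qquad\Big|\sum_tg_i(x_t)-n\mathrm E_Pg_i\Big|\le2k+5\quad(1\le i\le k).$$
Then $P^n(\mathcal A)\ge(2kn)^{-O(k)}$.

**Proposition 2.** Let $h\ge h_0\log(n+2)$ be an integer, where $h_0$ is a sufficiently large absolute constant. Let $\mathcal X_0\subseteq\mathcal X$ be finite, let $B>0$, and let $Q$ be a finite measure with
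$$\int\Big|\log\frac{dW_x}{dQ}\Big|\,dW_x\le B\qquad(x\in\mathcal X_0).$$
Then $\mathcal S_n\cap\mathcal X_0^n$ has a partition into at most $e^{h^5}$ classes with the following property. If $\mathcal C$ is a list from one class and $P=P_{\mathcal C}$, there is a distribution $\pi$ of each of the forms

a) $\pi=P^n(\cdot\mid\mathcal A)$ with $\mathcal A\subseteq\mathcal S_n$,

b) $\pi=\tilde P^n$ with $\tilde P$ having the same support as $P$,

such that
$$\sum_{\mathbf x}\pi(\mathbf x)^2/P^n(\mathbf x)\le e^{h^5}\tag{1}$$
and, for all $\mathbf x\in\mathcal C$ and all $r$,
$$\Pr\nolimits_\pi\{S_Q\le r\}\le\Pr\nolimits_{\mathbf x}\{S_Q\le r+O(Bh^7)\}+O(1/h).\tag{2}$$

From these we derive two finite blocklength theorems. In both, $n,M\ge1$ and $\delta\in(0,1)$ are arbitrary, $A$ is a sufficiently large absolute constant, and
$$\gamma=A(1+\bar C_n)\Big(\frac{\log(n+2)}{\delta}\Big)^{10}.\tag{3}$$

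**Theorem 1.** For every memoryless channel with $c\equiv0$ and $C<\infty$,
$$F_n(\log M-\gamma)-\delta\le\varepsilon(n,M)\le F_n\Big(\log M+\log\frac1\delta\Big)+\delta.$$

**Theorem 2.** For every memoryless channel and cost constraint with $\bar C_n<\infty$,
$$G_n(\log M-\gamma;\gamma)-\delta\le\varepsilon(n,M)\le G_n(\log M+2\gamma;\gamma)+\delta.$$

The upper bounds are classical, and the lower bounds are our contribution. The sets $\mathcal A$ play the role of the type classes in [7]. Those used in the proof are defined by $O((\log(n+2)/\delta)^4)$ linear inequalities on the type.

The linear dependence of (3) on the capacity is necessary in Theorem 1, as the Appendix shows. We have not optimized the exponent 10, and for fixed finite alphabets the bounds of [4]–[7] are sharper as $n\to\infty$. Since $\gamma$ is polynomial in $1/\delta$, the theorems do not address exponentially small error probabilities.

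Let $C_\varepsilon$ be the supremum of the rates $R$ with $\limsup_n\varepsilon(n,\lceil e^{nR}\rceil)\le\varepsilon$. The formula of Verdú and Han [11] for this quantity ranges over all input processes. Theorem 1 reduces it to i.i.d. inputs, whether or not the strong converse holds.

**Corollary 1.** For every memoryless channel with $c\equiv0$ and every $\varepsilon\in[0,1)$,
$$C_\varepsilon=\sup\{R:\limsup_{n\to\infty}F_n(nR)\le\varepsilon\}.$$

A moment condition makes the answer Gaussian and removes the slack $\delta$. Let $\Phi$ be the standard normal distribution function, and define
$$V_-=\lim_{\eta\downarrow0}\inf\{V(P):P\in\mathcal P_\Gamma,\ I(P)\ge C-\eta\}.$$
Define $V_+$ in the same way with a supremum. Put $V_\varepsilon=V_-$ for $\varepsilon<1/2$, and $V_\varepsilon=V_+$ otherwise.

**Theorem 3.** Suppose that
$$\sup_{P\in\mathcal P_\Gamma}\mathrm E\,e^{s\imath_P}<\infty\quad\text{for some }s>0.\tag{4}$$
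Then for every fixed $\varepsilon\in(0,1)$,
$$\log M^*(n,\varepsilon)=\sup_{P\in\mathcal P_\Gamma}\Big\{nI(P)+\sqrt{nV(P)}\,\Phi^{-1}(\varepsilon)\Big\}+O(\log n).\tag{5}$$
In particular,
$$\log M^*(n,\varepsilon)=nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).\tag{6}$$
The remainders may depend on $W$, $c$, $\Gamma$ and $\varepsilon$.

The supremum in (5) is needed, because the remainder in (6) can have order $n^{1/3}$ even for finite alphabets [3].

**Corollary 2.** The expansions (5) and (6) hold if, for some probability measure $Q$, some $\alpha\in(0,1]$ and some $K$,
$$\int(dW_x/dQ)^\alpha\,dW_x\le K(1+c(x))\quad\text{for all }x.\tag{7}$$
Condition (7) holds whenever the following two conditions do:

- The output lies in $\mathbb Z^k$, or it lies in $\mathbb R^k$ and has a density bounded uniformly in $x$.
- For some $p>0$ and $K'$, we have $\mathrm E[|Y|^p\mid X=x]\le K'(1+c(x))$ for all $x$.

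This covers the discrete-time Poisson channel with an average intensity constraint. It covers power-constrained additive noise channels whose noise has a bounded density and some finite moment of positive order. It also covers power-constrained noncoherent multiple-antenna block fading with Gaussian noise, if the fading has such a moment and is i.i.d. across blocks; a block is then one letter. Peak constraints may be added in each case.

## IV. Proofs of the Results

We begin with Proposition 1. Scarlett, Martinez and Guillén i Fàbregas [18] studied ensembles with several auxiliary costs and proved an asymptotic estimate of this kind for fixed $P$ and $g_i$. To obtain uniformity we use a theorem of Stromquist and Woodall [19]: given $m$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, some union of at most $m$ intervals carries exactly the fraction $\alpha$ of each measure.

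*Proof of Proposition 1:* Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. We first show that for every $L$,
$$\Pr\Big\{\sum_{t=1}^Lc(X_t)\le L\Gamma'\Big\}\ge\frac1{16n}.\tag{8}$$
In the second case of the proposition this is Markov's inequality.

In the first case, generate each $X_t$ by choosing a sequence from the list and then a uniform position. Condition on the chosen sequences. Each $c(X_t)$ then has mean at most $\Gamma$. Its centered version $\xi_t$ is uniform on a list of $n$ numbers, so $\mathrm E\xi_t^4\le n(\mathrm E\xi_t^2)^2$. Hence $\xi=\sum_t\xi_t$ satisfies $\mathrm E\xi^4\le4n(\mathrm E\xi^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\frac{\mathrm E\xi^2}{4n}\le(\mathrm E|\xi|)^2=4(\mathrm E\xi^-)^2\le4\,\mathrm E\xi^2\,\Pr\{\xi\le0\}.$$
This proves (8), the case $\xi\equiv0$ being trivial.

Take $L=8kn^3$. By (8) and Chebyshev's inequality, with probability at least $1/(32n)$ the sample has average cost at most $\Gamma'$ and each sample mean of $g_i$ is within $1/n$ of $\mathrm E_Pg_i$. Fix such a sample.

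Consider the $k+2$ measures on $[0,L]$ whose densities on $(t-1,t]$ are $1$, $c(X_t)$ and $g_i(X_t)$. Apply the Stromquist–Woodall theorem with $\alpha=n/L$, and let $\omega_t$ be the length of the resulting set within $(t-1,t]$. Then
$$\sum_t\omega_t=n,\qquad\sum_t\omega_tc(X_t)\le n\Gamma',\qquad\Big|\sum_t\omega_tg_i(X_t)-n\mathrm E_Pg_i\Big|\le1.$$
At most $2k+4$ weights are fractional, and their sum is an integer. Round that many of them up, choosing the cheapest letters, and round the rest down. The cost does not increase. We obtain a set $\mathcal T$ of $n$ indices with $(X_t)_{t\in\mathcal T}\in\mathcal A$.

The set $\mathcal T$ is a union of at most $3k+6$ integer intervals, so it has at most $(L+1)^{6k+12}$ possible values. For each fixed $\mathcal T$, the subsample has distribution $P^n$. The union bound gives
$$(L+1)^{6k+12}P^n(\mathcal A)\ge1/(32n).\qquad\blacksquare$$

We turn to Proposition 2. For random variables $S$ and $T$, write $S\preceq T$ if
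$$\Pr\{T\le r\}\le\Pr\{S\le r+O(h^7)\}+O(1/h)\quad\text{for all }r.$$
Write $S\approx T$ if also $T\preceq S$. These relations survive the addition of an independent summand, and they may be chained a bounded number of times.

Let $Z_1,\dots,Z_n$ be independent with $\mathrm E|Z_t|\le1$. Let $[z]$ be an integer in $[-nh,nh]$ nearest to $z$. For $\sigma\ge h^5$, define the *parameters at scale* $\sigma$ by
$$a=\sum_t\mathrm E[Z_t1\{|Z_t|\le\sigma\}],\qquad v=\sum_t\mathrm{Var}(Z_t1\{|Z_t|\le\sigma\}),$$
$$N(i)=\sum_t\Pr\{|Z_t|>\sigma,\ [Z_t]\le i\}\quad(|i|\le nh),\qquad\Lambda=N(nh).$$
One summand contributes at most $1$ in absolute value to $a$, at most $\sigma$ to $v$, and at most $h^{-5}$ to $N(i)$.

Let $T(a,v,N)$ be the sum of a normal variable $\mathcal N(a,v+h^{12})$ and an independent compound Poisson variable whose jump measure has distribution function $N$. The next lemma is an elementary form of the approximation by infinitely divisible laws due to Kolmogorov [20] and Le Cam [21].

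**Lemma 1.**

a) If $\Lambda\le2h^3$ and $v+h^{12}\ge h^2\sigma^2/20$, then $\sum_tZ_t\approx T(a,v,N)$.

b) If $|a-a'|=O(h^7)$, $|v-v'|=O((v+h^{12})/h)$ and $\max|N-N'|=O(1/h)$, then $T(a,v,N)\approx T(a',v',N')$.

*Proof:* a) Let $p_t=\Pr\{|Z_t|>\sigma\}$. Write $Z_t=(1-\beta_t)Z_t^0+\beta_tZ_t^1$ with independent components. Here $\beta_t$ is Bernoulli$(p_t)$, and $Z_t^0,Z_t^1$ have the laws of $Z_t$ given $|Z_t|\le\sigma$ and $|Z_t|>\sigma$. We make three changes to the sum.

1. Replace $1-\beta_t$ by an independent copy $1-\beta_t'$. The mean absolute change is at most $\sum_t2p_t(1-p_t)\mathrm E|Z_t^0|\le2\Lambda$.
2. Replace $Z_t^1$ by $[Z_t^1]$. With probability at least $1-1/h$ all $|Z_t|$ are at most $nh$. The change is then at most $\sum_t\beta_t$, which has mean $\Lambda$.
3. Add an independent $\mathcal N(0,h^{12})$ variable $Z_0$.

Outside an event of probability $O(1/h)$, the total change is $O(h^7)$. The result is the sum of the two independent variables
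$$Z_0+\sum_t(1-\beta_t')Z_t^0\qquad\text{and}\qquad\sum_t\beta_t[Z_t^1].$$
Apply the Berry–Esseen theorem to the first, splitting $Z_0$ into arbitrarily many pieces. Its Kolmogorov distance from $\mathcal N(a,v+h^{12})$ is at most $2\sigma/\sqrt{v+h^{12}}=O(1/h)$. In the second, replace each $\beta_t$ by a Poisson$(p_t)$ number of independent jumps. The error in total variation is at most $\sum_tp_t^2\le\Lambda h^{-5}$.

b) The assertion is clear for the normal parts. Let $\nu,\nu'$ be the jump measures, and let $\mu_\theta$ be the compound Poisson law with jump measure $(1-\theta)\nu+\theta\nu'$. Then
$$\frac{d\mu_\theta}{d\theta}=\mu_\theta*\big(\nu'-\nu-(\Lambda'-\Lambda)\delta_0\big).$$
Hence the Kolmogorov distance between $\mu_0$ and $\mu_1$ is at most $2\max|N-N'|$. $\blacksquare$

*Proof of Proposition 2:* Given the input $\mathbf x$, put $Z_t=B^{-1}\log(dW_{x_t}/dQ)(Y_t)$ and $S(\mathbf x)=\sum_tZ_t$.

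*The partition.* Let $\sigma=\sigma(\mathbf x)$ be the largest number of the form $2^jh^5$, $j\ge1$, for which
$$\sum_t\Pr\{\sigma/2<|Z_t|\le\sigma\}\ge h^2.$$
If there is none, let $\sigma=h^5$. Markov's inequality gives $\sigma\le nh^5$. The parameters of $\mathbf x$ at this scale satisfy
$$\Lambda\le h^2\lceil\log_2n\rceil+1\le h^3,\qquad v+h^{12}\ge h^2\sigma^2/9.\tag{9}$$
For the first bound, each dyadic range above $\sigma$ contributes less than $h^2$, and the range above $n\sigma$ contributes at most $1$. The second bound is clear if $\sigma=h^5$. Otherwise it follows from $v\ge h^2(\sigma/2-1)^2$.

Put two sequences in the same class if they have the same values of
$$\sigma,\qquad\lfloor a\rfloor,\qquad\lfloor v/\sigma\rfloor,\qquad\lfloor hN(\cdot)\rfloor.$$
The last entry is a nondecreasing function from $2nh+1$ points to $\{0,\dots,h^4\}$. So there are at most $(2nh+2)^{h^4+3}\le e^{h^5}$ classes.

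Fix a list $\mathcal C$ from one class, and use its scale $\sigma$ from now on. Let $a_x,v_x,N_x$ be the contributions of a letter $x$ to the parameters. The averages of the parameters over $\mathcal C$ are
$$(\bar a,\bar v,\bar N)=n\,\mathrm E_P(a_X,v_X,N_X).$$
They satisfy (9). They differ from the parameters of any $\mathbf x\in\mathcal C$ by at most $1$, $\sigma$ and $1/h$, respectively. By Lemma 1,
$$S(\mathbf x)\approx\bar T:=T(\bar a,\bar v,\bar N)\qquad(\mathbf x\in\mathcal C).\tag{10}$$

*Form a).* The function $\lfloor h\bar N\rfloor$ has at most $h^4+1$ intervals of constancy. Apply Proposition 1 to $(a_x+1)/2$, to $v_x/\sigma$, and to $h^5N_x(i)$ for each endpoint $i$ of these intervals. There are $O(h^4)$ functions, so $P^n(\mathcal A)\ge e^{-h^5}$ when $h_0$ is large. This is (1).

The parameters at scale $\sigma$ of any $\mathbf x'\in\mathcal A$ satisfy
$$|a-\bar a|=O(h^4),\qquad|v-\bar v|=O(h^4\sigma)=O(\sigma^2/h),\qquad|N-\bar N|=O(1/h).$$
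The last estimate holds at the endpoints, and therefore everywhere by monotonicity. Lemma 1 gives $S(\mathbf x')\approx\bar T$, uniformly in $\mathbf x'$. Averaging over $\mathbf x'$ and using (10), we obtain (2).

*Form b).* An i.i.d. input creates extra variance, and we pay for it by a small tilt. Put
$$\zeta^2=n\,\mathrm{Var}_P(a_X),\qquad\kappa=\min\{h^{-4},h/\zeta\},\qquad\tilde P(x)=P(x)\big[1+\kappa(a_x-\bar a/n)\big],$$
with $\kappa=h^{-4}$ if $\zeta=0$. The bracket is within $2h^{-4}$ of $1$. The left side of (1) equals $(1+\kappa^2\zeta^2/n)^n\le e^{h^2}$.

Under $\tilde P^n$, the variable $S_Q/B$ is a sum of i.i.d. terms. Its parameters are $(\bar a+\kappa\zeta^2,\ v_1+v_2,\ \tilde N)$, where
$$v_1=n\mathrm E_{\tilde P}v_X=(1+O(h^{-4}))\bar v,\qquad v_2=n\mathrm{Var}_{\tilde P}(a_X)\le2\zeta^2,\qquad|\tilde N-\bar N|\le2/h.$$
Lemma 1 gives $S_Q/B\approx\bar T+\mathcal N(\kappa\zeta^2,v_2)$, with independent summands. Except with probability $2/h^2$, the last summand is at least $\kappa\zeta^2-h\zeta$. This number is $0$ if $\zeta\ge h^5$, and at least $-h^6$ otherwise. Hence $\bar T\preceq S_Q/B$, and (2) follows from (10). $\blacksquare$

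The next lemma controls a change of output measure.

**Lemma 2.** Let $\ell\ge1$, $u\le\ell$ and $|\theta|\le1/\ell$, and put $f(u)=e^{-u}-1+u$. Then
$$u^2\le3\ell f(u),\qquad e^{\theta u}-1-\theta u\le3\ell\theta^2f(u).$$

*Proof:* For $u\le0$, compare power series. For $0\le u\le\ell$, the inequality $e^{-u}\ge(2-u)/(2+u)$ gives $f(u)\ge u^2/(2+u)\ge u^2/(3\ell)$. In this range we also have $e^{\theta u}-1-\theta u\le\theta^2u^2$. $\blacksquare$

*Proof of Theorems 1 and 2:* The upper bounds follow from Property 1a).

For the lower bounds, put $r=\log M-\gamma$. Let $F$ denote $F_n(r)$ in Theorem 1 and $G_n(r;\gamma)$ in Theorem 2. If $r<0$, a point mass shows that $F=0$, so assume $r\ge0$. Let $h=\lceil h_1\log(n+2)/\delta\rceil$, where the absolute constant $h_1\ge h_0$ is chosen at the end. We take $A$ large enough that $\gamma\ge h^5$.

*Preparation.* Fix an $(n,M)$ code with average error probability $\mathrm P_{\rm e}$. Let $\mathcal C_0$ be the list of its codewords with error probability at most $\mathrm P_{\rm e}+1/h$. By Markov's inequality, $|\mathcal C_0|\ge M/(h+1)$.

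Let $\mathcal X_0$ be the set of letters in the code, and take $Q^*$ from Property 1c). To a sublist $\mathcal C_j$ we attach
$$Q_j=P_{\mathcal C_j}W+Q^*/n,\qquad S_j=S_{Q_j}.$$
The mass of $Q_j$ is $1+1/n$. Under $W_x$, the variable $\log(dW_x/dQ_j)$ has mean at most $\bar C_n+\log n$. Its negative part has mean at most $1$, because $\log y\le y/e$. Thus Proposition 2 applies to every $Q_j$ with $B=\bar C_n+\log n+2$.

We construct lists $\mathcal C_0\supseteq\mathcal C_0'\supseteq\mathcal C_1\supseteq\mathcal C_1'\supseteq\cdots$, each containing at least a fraction $e^{-h^5}$ of the preceding one. We also construct numbers $r_j$ such that
$$\Pr\nolimits_{\mathbf x}\{S_j\le r_j\}\ge F-K(j+1)/h\qquad(\mathbf x\in\mathcal C_j'),\tag{11}$$
where $K\ge1$ is an absolute constant. By Markov's inequality we may start with $\mathcal C_0'=\mathcal C_0$ and $r_0=nBh$.

Given $\mathcal C_j'$, partition it by Proposition 2 with $Q=Q_j$, and let $\mathcal C_{j+1}$ be the largest part. Put
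$$P=P_{\mathcal C_{j+1}},\qquad\ell=2h^5,\qquad u=\log\frac{dQ_{j+1}}{dQ_j},\qquad U=\sum_tu(Y_t),\qquad d=n\mathrm E_{PW}u.$$
Since $P\le e^\ell P_{\mathcal C_j}$, we have $u\le\ell$. Since $PW\le Q_{j+1}$, we have $\mathrm E_{PW}e^{-u}\le1+1/n$. Hence $0\le n\mathrm E_{PW}f(u)\le d+1$. With $\theta=1/(6\ell)$, Lemma 2 gives
$$n(\mathrm E_{PW}e^{\theta u}-1)\le\theta\,\frac{3d+1}2,\qquad n(1-\mathrm E_{PW}e^{-\theta u})\ge\theta\,\frac{d-1}2.\tag{12}$$
We shall see that a small $d$ makes a random code nearly as good as the given one, while a large $d$ makes $Q_{j+1}$ improve the converse.

*Comparison with a random code.* Take $\pi$ from Proposition 2. For Theorem 1 use form b). For Theorem 2 use form a) and put $\tilde P=P$. By the definition of $F$,
$$\Pr\nolimits_\pi\{S_{\tilde PW}\le r\}\ge F.$$
We have $S_j=S_{\tilde PW}+U+U'$, where
$$U'=\sum_t\log\frac{d(\tilde PW)}{dQ_{j+1}}(Y_t).$$
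Under the input $P^n$, the first bound in (12) gives $\mathrm Ee^{\theta U}\le e^{\theta(3d+1)/2}$, and $PW\le Q_{j+1}$ gives $\mathrm Ee^{U'}\le1$. Therefore
$$\Pr\nolimits_{P^n}\{U+U'>\tfrac32d+8\ell^2\}\le2e^{-\ell}.$$
By (1) and the Cauchy–Schwarz inequality, the same event has probability at most $(2e^{-h^5})^{1/2}\le1/h$ under $\pi$. Applying (2), and fixing $K$ large enough, we obtain
$$\Pr\nolimits_{\mathbf x}\{S_j\le r+\tfrac32d+\gamma_0\}\ge F-K/h\qquad(\mathbf x\in\mathcal C_{j+1}),\tag{13}$$
where $\gamma_0=8\ell^2+KBh^7$.

*Improvement of the output measure.* Set
$$\phi(\mathbf x)=\theta^{-1}\sum_t\big(1-\mathrm E_{W_{x_t}}e^{-\theta u}\big)\le6\ell n.$$
By (12), the average of $\phi$ over $\mathcal C_{j+1}$ is at least $(d-1)/2$. Let $\mathcal C_{j+1}'$ consist of the codewords in $\mathcal C_{j+1}$ with $\phi(\mathbf x)\ge(d-3)/2$. Since $d\ge-1$, their fraction is at least $1/(6\ell n+2)\ge e^{-h^5}$.

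For every $\mathbf x$ we have $\mathrm E_{\mathbf x}e^{-\theta U}\le e^{-\theta\phi(\mathbf x)}$. Hence
$$\Pr\nolimits_{\mathbf x}\{U<d/2-\gamma_0\}\le1/h\qquad(\mathbf x\in\mathcal C_{j+1}').\tag{14}$$
Now $S_{j+1}=S_j-U$. By (11), (13) and (14), the statement (11) holds at stage $j+1$ with
$$r_{j+1}=\min\{r_j,\ r+\tfrac32d+\gamma_0\}-\tfrac12d+\gamma_0.$$
Bound the minimum by the average of its two entries with weights $2/3$ and $1/3$. The unknown quantity $d$ cancels, and
$$r_{j+1}-r\le\tfrac23(r_j-r)+\tfrac43\gamma_0.\tag{15}$$

*Conclusion.* Let $J=\lceil3\log n\rceil$, so that $(2/3)^J\le1/n$. Then (15) gives $r_J\le r+5\gamma_0$. Also $|\mathcal C_J'|\ge Me^{-(J+1)\ell}$. Sum Property 1b) over $\mathcal C_J'$ with $Q=Q_J$. The decoding regions are disjoint and $Q_J^n$ has mass at most $e$, so
$$\mathrm P_{\rm e}\ge F-\frac{K(J+1)+1}h-\exp\{1+5\gamma_0+(J+1)\ell-\gamma\}.$$
Choose $h_1$ so that $(K(J+1)+2)/h\le\delta$. Since
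$$1+5\gamma_0+(J+1)\ell+\log h=O(\bar C_nh^7+h^{10}),$$
the exponential term is at most $1/h$ when $A$ is large enough. Thus $\mathrm P_{\rm e}\ge F-\delta$. $\blacksquare$

*Proof of Corollary 1:* If $C<\infty$, apply Theorem 1 with $\delta=n^{-1/20}$, for which $\gamma=o(n)$. If $C=\infty$, both sides are infinite by the law of large numbers and Property 1a). $\blacksquare$

We finally prove Theorem 3. From here on $n$ is large, $z=\Phi^{-1}(\varepsilon)$, and constants may depend on the channel, the constraint, $s$ and $\varepsilon$. We may assume $s\le1$. Since $\mathrm Ee^{-\imath_P}\le1$, condition (4) bounds $\mathrm Ee^{s|\imath_P|}$ uniformly on $\mathcal P_\Gamma$. In particular $I(P)$ and $V(P)$ are bounded.

**Lemma 3.** Let $S=\sum_{t=1}^nZ_t$ be a sum of independent variables, with mean $m$ and variance $v$. Suppose $w=\sum_t\mathrm Ee^{s|Z_t|}<\infty$. There is $K_1=K_1(s,\varepsilon)$ such that, for $n\ge n_0(\varepsilon)$ and $\Delta=K_1(\log w+\sqrt v/n)$,
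$$\Pr\{S\le m+z\sqrt v+\Delta\}\ge\varepsilon+2/n,\qquad\Pr\{S\le m+z\sqrt v-\Delta\}\le\varepsilon-2/n.$$

*Proof:* Note that $w\ge n$. Put $b=(4/s)\log w$, and replace $Z_t$ by $Z_t1\{|Z_t|\le b\}$. The sum changes with probability at most $w^{-3}\le1/n$. Moreover,
$$\sum_t\mathrm E[(|Z_t|+Z_t^2)1\{|Z_t|>b\}]=O(we^{-sb/2})=O(1).$$
So the mean and the standard deviation change by $O(1)$. Let $v'$ be the new variance. The Berry–Esseen error of the new sum is at most $2b/\sqrt{v'}$.

If $\sqrt{v'}/b$ exceeds a suitable constant, the numbers $\varepsilon\pm(3/n+2b/\sqrt{v'})$ lie in a fixed compact subset of $(0,1)$. There $\Phi^{-1}$ is Lipschitz, and both claims follow. Otherwise $\sqrt{v'}=O(b)$, and both follow from Chebyshev's inequality. $\blacksquare$

*Proof of Theorem 3:* Denote the supremum in (5) by $\Psi_n$. Letting $I(P)\to C$ and $V(P)\to V_\varepsilon$ shows that
$$\Psi_n\ge nC+z\sqrt{nV_\varepsilon}.\tag{16}$$
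Distributions within $1$ of the supremum have $I(P)\to C$ as $n\to\infty$. So (16) is an equality up to $o(\sqrt n)$, and (5) implies (6).

*Direct part.* Take $P$ within $1$ of the supremum. Call a letter $x$ *good* if $\mathrm E[e^{s|\imath_P|}\mid X=x]\le n^2$. The other letters have total probability $O(n^{-2})$. By the Cauchy–Schwarz inequality, they contribute $O(1/n)$ to $I(P)$ and to $V(P)$.

Given a good letter, $\imath_P$ has a nonnegative mean of size $O(\log n)$ and a variance of size $O(\log^2n)$. Set these two functions of the letter to zero on the other letters, and scale them into $[0,1]$. The second case of Proposition 1 gives a set $\mathcal A$ with $P^n(\mathcal A)\ge n^{-O(1)}$. Every $\mathbf x\in\mathcal A$ has cost at most $(n+1)\Gamma$. Given such an $\mathbf x$, the part of $S_{PW}$ coming from good letters has
$$m=nI(P)+O(\log n),\qquad v=nV(P)+O(\log^2n),\qquad w\le n^3.$$
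The remaining part $S'$ satisfies $\mathrm E_{\mathbf x}e^{-S'}\le1$, so $S'\ge-\log n$ except with probability $1/n$. By Lemma 3,
$$\Pr\nolimits_{\mathbf x}\{S_{PW}\le\Psi_n-O(\log n)\}\le\varepsilon-1/n\qquad(\mathbf x\in\mathcal A).$$
Property 1a), at cost level $(1+1/n)\Gamma$, gives a code with maximal error at most $\varepsilon$ and $\log M\ge\Psi_n-O(\log n)$.

Choose $x_0$ with $c(x_0)<\Gamma$, and append $k_0=\lceil\Gamma/(\Gamma-c(x_0))\rceil$ copies of it to each codeword. The codewords then lie in $\mathcal S_{n+k_0}$. Since $\Psi_{n+k_0}=\Psi_n+O(1)$, the direct part follows.

*Converse part.* Consider a code with average error at most $\varepsilon$. We may assume $\log M\ge\Psi_n$. The list $\mathcal C_0$ of codewords with error at most $\varepsilon+1/n$ has size at least $M/(n+1)$. Write $m_P(\mathbf x)$, $v_P(\mathbf x)$ and $w_P(\mathbf x)$ for the quantities of Lemma 3 attached to $S_{PW}$ given $\mathbf x$.

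We first use an averaging argument that goes back to Augustin [12]; see also [22]. Let $\mathcal C\subseteq\mathcal C_0$ and $P=P_{\mathcal C}$. By Lemma 3 and Property 1b),
$$\sum_{\mathbf x\in\mathcal C}\exp\big\{-m_P(\mathbf x)-z\sqrt{v_P(\mathbf x)}-\Delta(\mathbf x)\big\}\le n.$$
The averages of $m_P$, $v_P$ and $w_P$ over $\mathcal C$ are $nI(P)$, $nV(P)$ and $O(n)$. Jensen's inequality therefore gives
$$\log|\mathcal C|\le nI(P)+\frac z{|\mathcal C|}\sum_{\mathbf x\in\mathcal C}\sqrt{v_P(\mathbf x)}+O(\log n).\tag{17}$$
If $z\ge0$, take $\mathcal C=\mathcal C_0$ and use the concavity of the square root. This finishes that case.

Let $z<0$, and put $P_0=P_{\mathcal C_0}$. The nonnegative function $m_{P_0}+v_{P_0}/n$ has average at most $nC+O(1)$ on $\mathcal C_0$. It is at most its average plus $1$ on a fraction $\Omega(1/n)$ of $\mathcal C_0$, and there $\sqrt{v_{P_0}}=O(n)$. By the pigeonhole principle there is a list $\mathcal C_1\subseteq\mathcal C_0$ such that

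- $|\mathcal C_1|\ge e^{-\ell}|\mathcal C_0|$, where $1\le\ell=O(\log n)$;
- $m_{P_0}\le nC+O(1)$ on $\mathcal C_1$;
- $\sqrt{v_{P_0}}$ varies by at most $1$ on $\mathcal C_1$.

Put $P_1=P_{\mathcal C_1}$, $u=\log\frac{d(P_1W)}{d(P_0W)}$ and $d=n\mathrm E_{P_1W}u$. Then
$$d\overset{(a)}\le nC-nI(P_1)+O(1)\overset{(b)}\le|z|\sqrt{nV_-}+O(\log n).\tag{18}$$
Step (a) holds because the average of $m_{P_0}$ over $\mathcal C_1$ is $nI(P_1)+d$. Step (b) follows from (17) for $\mathcal C_1$, from $\log M\ge\Psi_n$ and from (16).

We have $u\le\ell$ and $\mathrm E_{P_1W}e^{-u}\le1$, so Lemma 2 gives $n\mathrm E_{P_1W}u^2\le3\ell d$. By Minkowski's inequality,
$$\Big(\sqrt{v_{P_1}(\mathbf x)}-\sqrt{v_{P_0}(\mathbf x)}\Big)^2\le\sum_t\mathrm E_{W_{x_t}}u^2\qquad(\mathbf x\in\mathcal C_1).$$
Let $\bar\rho$ be the average of $\sqrt{v_{P_1}}$ over $\mathcal C_1$, and let $\rho=\sqrt{nV(P_1)}$ be its root mean square. The preceding bounds show that its variance satisfies $\rho^2-\bar\rho^2\le2+6\ell d$.

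If $V_-=0$, then (18) gives $\rho-\bar\rho\le(\rho^2-\bar\rho^2)^{1/2}=O(\log n)$. If $V_->0$, then step (b) shows that $I(P_1)\to C$, so $\rho^2\ge nV_-/2$ for large $n$. In that case $\rho-\bar\rho\le(\rho^2-\bar\rho^2)/\rho=O(\log n)$. In both cases (17) for $\mathcal C_1$ yields
$$\log M\le nI(P_1)+z\sqrt{nV(P_1)}+O(\log n)\le\Psi_n+O(\log n).\qquad\blacksquare$$

*Proof of Corollary 2:* For $P\in\mathcal P_\Gamma$, the Cauchy–Schwarz inequality and (7) give
$$\big(\mathrm Ee^{\alpha\imath_P/2}\big)^2\le\mathrm E\Big(\frac{dW_X}{dQ}(Y)\Big)^{\alpha}\ \mathrm E\Big(\frac{d(PW)}{dQ}(Y)\Big)^{-\alpha}\le K(1+\Gamma).$$
So (4) holds. For the second assertion, let $Q$ have density or mass function proportional to $(1+|y|)^{-k-1}$, and take $\alpha=\min\{1,p/(k+1)\}$. $\blacksquare$

## Appendix: The Dependence on the Capacity

We show that the shift $\gamma$ in Theorem 1 must grow linearly with $C$. Consider a channel with $m$ letters that are received without noise, and $m^2$ further letters that are received without noise or erased, each with probability $1/2$.

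Let $Q$ give mass $1/3$ to the erasure and spread mass $1/3$ uniformly over each group of letters. Up to bounded terms, $\log(dW_x/dQ)$ equals $\log m$ on the first group, $2\log m$ on the second group, and $0$ on the erasure. Thus $C=\log m+O(1)$.

Let $n=2$. Sending one letter from each group shows that $\varepsilon(2,m^3)\le1/2$. Now let $P$ be any input distribution, with mass $\theta$ on the second group. Under $P^2$ we have $S_Q\le2\log m+O(1)$, except with probability
$$\theta(1-\theta)+\theta^2/4\le1/3.$$
By Markov's inequality, $S_{PW}\le S_Q+\log24$ except with probability $1/24$. Hence $F_2(2\log m+O(1))\ge5/8$. For $\delta=1/10$, the lower bound of Theorem 1 therefore requires $\gamma\ge C-O(1)$.
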